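# The computational limits of identifying timed automata from polynomial data

Claude

*Autonomous unpublished manuscript*

**Abstract** Deterministic real-time automata can be identified in the limit from polynomial time and data, although fitting their guards to a sample is NP-complete. We ask when computational hardness can prevent such identification. We show that a class of models is efficiently identifiable whenever it has polynomial-time algorithms for recognizing models, evaluating them, and testing equivalence with a counterexample. The learner even returns a smallest model. Without an equivalence test, a learner can still return a majority vote of models that is correct up to a given length, from data polynomial in that length and in the size of the target. This covers deterministic timed automata with any number of clocks, and it is exact for acyclic ones.

These learners use a random tape that is fixed in advance for all targets and can be dropped under a standard derandomization hypothesis. They read candidate models from the delays in the sample, so they show what the criterion permits and are not practical methods.

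In the other direction, unless the polynomial hierarchy collapses, no learner efficiently identifies the guards of a given acyclic automaton with two clocks. Under that assumption, short distinguishing strings are not sufficient for efficient identification.

**Keywords** Timed automata · Identification in the limit · Characteristic sets · Polynomial hierarchy

## 1 Introduction

We study which timed models can be identified efficiently from labeled data. The usual criterion in grammatical inference is identification from polynomial time and data (Gold 1978; de la Higuera 1997). The learner must run in polynomial time. Every target must also have a *characteristic set* of polynomial size: once the sample contains this set, the learner returns a correct model, whatever other correctly labeled strings are present.

Verwer, de Weerdt and Witteveen (2012) proved two contrasting results about deterministic real-time automata (DRTAs). Finding delay guards that fit a sample is NP-complete, even when the rest of the automaton is given. Yet their algorithm RTI meets the criterion. They expected any algorithm to do poorly with two or more clocks, because two such automata may differ only on exponentially long strings (Verwer et al. 2011).

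That obstruction concerns only the data. It leaves open whether the time bound excludes anything further. Does a class become efficiently identifiable as soon as its models differ on short strings? Or is there a kind of hardness that survives in the limit, although the NP-completeness of guard identification does not?

We prove the following. Throughout, models can be recognized and evaluated in polynomial time. The two positive results use a fixed random tape or a derandomization hypothesis.

- **Hardness can survive in the limit.** Unless the polynomial hierarchy collapses, the guards of a given acyclic two-clock automaton are not efficiently identifiable, although all relevant strings are short (Sect. 3).
- **Majority votes remove this obstacle.** Every class is efficiently identifiable up to a given length if the learner may return a vote of several models. In this sense, additional clocks cost nothing except string length (Sect. 4).
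- **An equivalence test suffices for a single model.** Every class with a polynomial-time equivalence test that returns counterexamples is efficiently identifiable. The result is exact and of smallest size, even when minimization is NP-hard (Sect. 5).
- **Queries cannot replace the sample.** If pseudorandom functions exist in NC¹, acyclic two-clock automata cannot be learned in polynomial time from membership queries and random examples (Sect. 6).

Our learners treat some examples as encoded models. This alone achieves nothing, since a larger sample may encode many wrong models that fit every example. The difficulty is to select the right one with only polynomially many labels. We close with related work (Sect. 7) and a discussion (Sect. 8).

## 2 Timed automata and efficient identification

Fix a finite alphabet $\Sigma$; our lower bounds use seven symbols. A *timed string* is a sequence $(a_1,t_1)\cdots(a_h,t_h)$ of *events*, with symbols $a_i\in\Sigma$ and delays $t_i\in\mathbb N$.

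**Definition 1** (DTA) A *deterministic timed automaton* has finitely many states and clocks, a start state, accepting states, and transitions. A transition has a source, a target, a symbol, a set of clocks to reset, and a *guard*. The guard assigns to each clock a closed, possibly unbounded interval of $\mathbb N$. Transitions with the same source and symbol have disjoint guards.

All clocks start at zero. On an event $(a,t)$ they advance by $t$. The transition with symbol $a$ whose guard is satisfied then fires and performs its resets. If there is none, the string is rejected. A string is accepted if it leads to an accepting state.

A DRTA is a DTA with one clock that is reset by every transition. A *skeleton* is an automaton whose guards are left out. A *completion* of a skeleton is a DTA obtained by filling in the guards.

Models, strings and samples are encoded in binary, and their *size* is the length of the encoding. A DTA of size $n$ has at most $n$ states, and its finite constants are below $2^n$.

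By a *class* $\mathcal C$ we mean a set of models for which both "$A\in\mathcal C$" and "$\tau\in L(A)$" are decidable in polynomial time. We write $\mathcal C_n$ for its models of size at most $n$. A *sample for* $L$ is a finite set of strings labeled according to $L$.

A *learner* is a deterministic polynomial-time algorithm that may read a polynomially long prefix of an infinite binary *tape*. The tape is the same for all samples and targets. Learners that ignore the tape are the usual ones.

**Definition 2** (Efficient identification) A sample $S$ for $L$ *locks* an algorithm on a result if the algorithm returns that result on every sample for $L$ that contains $S$. A learner *efficiently identifies* $\mathcal C$ if, for every language $L$ of $\mathcal C$, some sample locks it on a model $A\in\mathcal C$ with $L(A)=L$. The size of this *characteristic set* must be polynomial in the size of the smallest model of $L$ in $\mathcal C$.

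In *guard identification* the learner also receives a skeleton, and $\mathcal C$ consists of its completions.

A class is *polynomially distinguishable* if any two inequivalent models disagree on a string of size polynomial in their sizes. This is necessary for efficient identification. Indeed, the two models must disagree on a string in one of their characteristic sets, since otherwise the union of these sets is a sample for both languages.

We use two elementary lemmas.

**Lemma 1** *Lowering all delays above $2^n$ to $2^n$ does not change whether a DTA of size at most $n$ accepts a string. In particular, acyclic DTAs are polynomially distinguishable.*

*Proof* By induction along the string, each clock either has the same value in both computations or is at least $2^n$ in both. The same transitions therefore fire. Moreover, an acyclic DTA of size at most $n$ accepts no string with more than $n$ events. □

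**Lemma 2** *Let "covers" be a reflexive relation on a set with fewer than $2^r$ elements. Suppose that of any two elements at least one covers the other. Then at most $r$ elements together cover the whole set.*

*Proof* By counting pairs, some element covers at least half of the set. Select it, delete what it covers, and repeat. □

## 3 Identifying the guards of a two-clock automaton is hard in the limit

We first show that one clock beyond a DRTA makes guard identification hard, however the characteristic sets are chosen.

**Theorem 1** *Unless the polynomial hierarchy collapses, no learner efficiently identifies the guards of acyclic two-clock skeletons. This holds for every tape, and even if the learner may return different correct completions on different supersets of the characteristic set.*

The idea is to make a correct completion contain a secret that its language does not reveal. The secret is a solution of a $\Sigma_2^p$-complete problem. Since labels can be computed without it, we can run the learner on every small sample and reason about the results.

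The problem is the following. Given a 3-CNF formula $\psi(y,v)$, call $y\in\{0,1\}^k$ a *solution* if no $v$ satisfies $\psi(y,v)$. Deciding whether a solution exists is $\Sigma_2^p$-complete (Stockmeyer 1976).

**Lemma 3** *From $\psi$ one can construct in polynomial time an acyclic two-clock skeleton $K$ and a polynomial-time membership test for a language $L_\psi$ such that:*

1. *if $\psi$ has a solution, then $K$ has a completion of polynomial size with language $L_\psi$;*
2. *from any completion of $K$ with language $L_\psi$, a solution can be computed in polynomial time.*

*Proof* We start with the usual reduction to subset sum. Use one decimal digit per clause. For the $i$th variable and $b\in\{0,1\}$, let $u_{i,b}$ have digit 1 in the clauses satisfied by setting that variable to $b$, and digit 0 elsewhere. The variables $y$ come first. For each clause add two further indices $i$, with $u_{i,0}=0$ and with $u_{i,1}$ having a single digit 1 in that clause.

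Let $m$ be the number of indices, and let $D$ have all digits equal to 3. No carries occur in sums of the form $\sum_i u_{i,w_i}$. Hence $y$ is a solution exactly when

$$\sum_{i=1}^m u_{i,w_i}\ne D\quad\text{for every } w\in\{0,1\}^m\text{ that begins with } y.\tag{1}$$

Put $M=1+\sum_{i,b}u_{i,b}$.

The skeleton $K=K_{k,m}$ has start state $s$, a single accepting state $s'$, and clocks $x$ and $z$. Every transition resets $x$. The transitions are:

- $s\xrightarrow{a}q_0$ and $s\xrightarrow{g}q_m$;
- $q_{i-1}\xrightarrow{c}p_{i,b}$, for $1\le i\le k$ and $b\in\{0,1\}$;
- $p_{i,b}\xrightarrow{b'}q_i$, for $1\le i\le k$ and $b,b'\in\{0,1\}$, resetting $z$ exactly when $b'\ne b$;
- $q_{i-1}\xrightarrow{b'}q_i$, for $k<i\le m$ and $b'\in\{0,1\}$;
- $q_m\xrightarrow{e}s'$ and $q_m\xrightarrow{f}s'$.

No other transition resets $z$. For $w\in\{0,1\}^m$ let

$$\tau_w=(a,M)\prod_{i\le k}\big[(c,0)(w_i,u_{i,w_i})\big]\prod_{i>k}(w_i,u_{i,w_i}),$$

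and define

$$L_\psi=\{\tau_w(e,0)\mid w\in\{0,1\}^m\}\cup\{(g,M+D)(e,0),\ (g,M+D)(f,0)\}.$$

Membership in $L_\psi$ is decidable in polynomial time.

(1) Let $y$ be a solution. Give the transition into $p_{i,1-y_i}$ the guard $x=1,\ z=0$. It never fires, because $z\ge x$ at all times. Let every other transition require $x$ to equal the delay that its event has in the strings above. On the $f$-transition also require $z=M+D$.

This is a completion. The strings that reach $q_m$ are $(g,M+D)$ and the strings $\tau_w$. It remains to check that every $\tau_w(f,0)$ is rejected. If $w$ does not begin with $y$, then $z$ is reset after the first event, and $z<M$ at $q_m$. Otherwise $z=M+\sum_i u_{i,w_i}$, which differs from $M+D$ by (1).

(2) Let $A$ be a completion with language $L_\psi$. We compute $y$ bit by bit. Given $y_1,\dots,y_{i-1}$, take any $w$ that begins with these bits, and run $A$ on $\tau_w$ up to and including the $i$th event $(c,0)$. This is a prefix of an accepted string, so it leads to some state $p_{i,b}$. Set $y_i=b$.

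Now let $w$ begin with $y$. The computation on $\tau_w$ never resets $z$. It ends in $q_m$ with $x=0$ and $z=M+\sum_i u_{i,w_i}$. The string $(g,M+D)$ ends in $q_m$ with $x=0$ and $z=M+D$. The continuation $(f,0)$ is rejected after the first string and accepted after the second, so the two values of $z$ differ. Thus $y$ satisfies (1). □

*Proof of Theorem 1* Suppose that such a learner exists. By Lemma 3(1), there is a polynomial bound $N$, in the size of $\psi$, on the size of the characteristic set of $L_\psi$ whenever $\psi$ has a solution. For arbitrary $\psi$, call a sample for $L_\psi$ *small* if it has size at most $N$.

For a sample $S$, run the learner on $K$ and $S$, and apply the procedure of Lemma 3(2) to the result. Let $F(S)\in\{0,1\}^k$ be the outcome, or $0^k$ if the procedure breaks down. Given a prefix of the tape, $F$ is computable in polynomial time. Say that $S'$ *covers* $S$ if

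$$F(S')=F(S)\qquad\text{or}\qquad F(S\cup S')\ne F(S).$$

A *refutation* of $\psi$ consists of at most $N+1$ small samples $S_j$ that together cover all small samples, and assignments $v_j$ that satisfy $\psi(F(S_j),v_j)$. Given the tape prefix, the existence of a refutation is a $\Sigma_2^p$ property.

*If $\psi$ has no solution, it has a refutation.* Covering is reflexive. Of any two samples, one covers the other: if $F(S)\ne F(S')$, then $F(S\cup S')$ differs from at least one of them. Lemma 2 supplies the samples $S_j$. The assignments $v_j$ exist because no $F(S_j)$ is a solution.

*If $\psi$ has exactly one solution $y$, it has no refutation.* Let $S^*$ be the characteristic set. By Lemma 3(2), $F(S^*\cup S_j)=F(S^*)=y$ for all $j$. But $v_j$ shows that $F(S_j)\ne y$. So no $S_j$ covers $S^*$.

It remains to deal with formulas that have several solutions. Valiant and Vazirani (1986) give a random affine map $\eta$ over GF(2) with the following property. For every nonempty $Y\subseteq\{0,1\}^k$, with probability $\Omega(1/k)$, exactly one $y\in Y$ has $\eta(y)=0$.

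Using auxiliary variables, construct a 3-CNF formula $\psi_\eta$ such that $\psi_\eta(y,\cdot)$ is satisfiable exactly when $\eta(y)\ne0$ or $\psi(y,\cdot)$ is satisfiable. Its solutions are the solutions of $\psi$ with $\eta(y)=0$. By a union bound, for each $n$ and $k\le n$ there is a list of $O(kn)$ maps that contains an isolating map for every formula of size $n$ with $k$ variables $y$ that has a solution.

Take these lists and the tape prefix as advice. Then $\psi$ has no solution if and only if $\psi_\eta$ has a refutation for every $\eta$ in its list. Hence $\Pi_2^p\subseteq\Sigma_2^p/\mathrm{poly}$, which implies that the polynomial hierarchy collapses (Yap 1983). □

**Corollary 1** *Unless the polynomial hierarchy collapses, some polynomially distinguishable class of two-clock DTAs is not efficiently identifiable.*

*Proof* Take all completions of all skeletons $K_{k,m}$. This class is polynomially distinguishable by Lemma 1. The strings $\tau_w$ determine $k$ and $m$, so every model of $L_\psi$ in the class is a completion of $K_{k,m}$. The preceding proof applies. □

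## 4 Identifying timed automata by committees

A *committee* is a list of models. It accepts a string if more than half of its members do. A committee of DTAs is thus a set of timed automata that run in parallel and vote. We show that committees can be identified for every class.

### 4.1 Halving

The halving algorithm (Littlestone 1988) predicts with the majority of all models that fit the examples seen so far. Every mistake eliminates at least half of them. Bshouty et al. (1996) replace this exponentially large majority by the vote of a random selection, found with an NP oracle.

Our learner has no oracle, so it takes the selected models from the sample. To protect the selection against additional examples, we define each selected model as the first one in an order that is fixed in advance. Once the true first model is present, nothing can displace it.

Fix a class $\mathcal C$ and bounds $n,\ell\ge1$. Identify a model $B\in\mathcal C_n$ with the number whose binary expansion is $1B$, written with $m=n+1$ bits. An affine map $\eta:\mathrm{GF}(2)^m\to\mathrm{GF}(2)^m$ defines an order on $\mathcal C_n$: compare the values $\eta(B)$ as numbers, and break ties by comparing the models as numbers.

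**Lemma 4** *Let $U\subseteq V\subseteq\mathcal C_n$, with $V\neq\emptyset$ and $|U|\le|V|/72$. For a uniformly random $\eta$, the first element of $V$ lies in $U$ with probability at most $1/4$.*

*Proof* We may assume $U\ne\emptyset$, so $|V|\ge72$. Put $\theta=\lceil 8\cdot2^m/|V|\rceil$. Each value $\eta(B)$ is below $\theta$ with probability between $8/|V|$ and $9/|V|$, and these events are pairwise independent.

By Chebyshev's inequality, the probability that no element of $V$ has a value below $\theta$ is at most $1/8$. By a union bound, the probability that some element of $U$ has such a value is at most $9/72$. If neither event occurs, the first element is outside $U$. □

Put

$$R=50m,\qquad T=8\big(R(\ell+2)+n+\ell+7\big).$$

Read $T$ affine maps from the beginning of the tape. For a nonempty $V\subseteq\mathcal C_n$, let $H(V)$ be the committee whose $i$th member is the first element of $V$ in the $i$th order. For a list $E$ of labeled strings, let $V(E)$ be the set of models in $\mathcal C_n$ that are consistent with $E$.

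**Definition 3** (Good tape) A tape is *good* for $\mathcal C$ if the following holds for all $n$ and $\ell$. Let $E$ be a list of fewer than $R$ labeled strings with $V(E)\ne\emptyset$, and let $e$ be a further labeled string, all of size at most $\ell$. If at most a fraction $1/72$ of $V(E)$ misclassifies $e$, then fewer than half of the members of $H(V(E))$ misclassify $e$.

**Proposition 1** *A uniformly random tape is good with probability greater than $0.99$.*

*Proof* Fix $n$ and $\ell$. By Lemma 4 and Hoeffding's inequality, a given pair $(E,e)$ violates the condition with probability at most $\exp(-T/8)$. There are at most $2^{R(\ell+2)}$ pairs. So the condition fails for $n$ and $\ell$ with probability at most $2^{-n-\ell-7}$. The sum over all $n,\ell\ge1$ is $2^{-7}$. □

The tape can be replaced by a standard hypothesis.

**Proposition 2** *Suppose that some language in $\mathrm{DTIME}(2^{O(n)})$ requires SAT-oracle circuits of size $2^{\Omega(n)}$ for all large $n$. Then a list of orders with the property in Definition 3 is computable in time polynomial in $n$ and $\ell$.*

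*Proof* Under this hypothesis one can list, in time polynomial in $s$, strings of length $s$ such that every SAT-oracle circuit of size $s$ accepts a fraction of them within $1/10$ of its acceptance probability (Klivans and van Melkebeek 2002).

Fix $E$ and $e$ as in Definition 3. A SAT-oracle circuit of size polynomial in $n$ and $\ell$ can take $\eta$ as input, find the first element of $V(E)$ by binary search, and test whether it misclassifies $e$. By Lemma 4 it accepts with probability at most $1/4$. It therefore accepts less than half of the listed strings. Use these strings as the orders. □

Under this hypothesis, all learners below can therefore do without a tape.

### 4.2 The COMMITTEE algorithm

Fix a symbol $a$. The *carrier* of a model $B$ is the one-event string $(a,t)$ whose delay $t$ has binary expansion $1B$. A sample *offers* $B$ if it contains this carrier. The carrier bears its true label, like any other example. Any efficiently decodable encoding of polynomial length would serve equally well, so our results also hold for untimed strings over two or more symbols.

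**Algorithm 1** Halving over the offered models: COMMITTEE

```
Require: a sample S, and bounds n and ℓ in unary
Ensure:  returns a committee or "fail"
  Set E := the empty list
  for R rounds do
     Set W := the models of V(E) that S offers
     if W is empty then return "fail"
     if H(W) is correct on all examples in S of size at most ℓ
        then return H(W)
     Append to E the first example of size at most ℓ that H(W)
        misclassifies, in shortlex order of the encoded strings
  end for
  return "fail"
```

Algorithm 1 runs in time polynomial in $n$, $\ell$ and the size of $S$.

### 4.3 Properties of COMMITTEE

**Lemma 5** *Let the tape be good. For every language $L$ and all $n,\ell$, some sample for $L$ of size polynomial in $n$ and $\ell$ locks COMMITTEE on one result. This result is either "fail" or a committee that agrees with $L$ on all strings of size at most $\ell$. It is not "fail" if $L$ has a model in $\mathcal C_n$.*

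*Proof* Consider the *ideal run*, in which $S$ consists of all strings, labeled according to $L$. In this run $W=V(E)$ in every round. A committee returned by it agrees with $L$ up to size $\ell$.

Every example appended to $E$ is misclassified by at least half of the current committee. By Definition 3 it eliminates more than a fraction $1/72$ of $V(E)$. After $R$ such examples,

$$|V(E)|\le 2^m\exp(-50m/72)<1.$$

A model of $L$ in $\mathcal C_n$ is never eliminated. If there is one, the ideal run therefore returns a committee.

Let $S_{n,\ell}$ consist of the examples appended in the ideal run and the carriers of all members of its committees. There are at most $R$ committees, so this sample has polynomial size. Let $S\supseteq S_{n,\ell}$ be any sample for $L$. We show by induction that the run on $S$ follows the ideal run.

Suppose that both runs have the same list $E$. If $V(E)$ is empty, both fail. Otherwise $W$ is a subset of $V(E)$ that contains the first element of $V(E)$ in each order. Hence $H(W)=H(V(E))$. If this committee is correct up to size $\ell$, both runs return it. If not, its first error among all strings belongs to $S$, and is thus also its first error in $S$. Both runs append the same example. □

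**Theorem 2** *For every class $\mathcal C$ there is a learner that receives a bound $\ell$ in unary and has the following property for every good tape. For every target $A_t\in\mathcal C$, some sample of size polynomial in $\ell$ and the size of $A_t$ locks the learner on a committee that agrees with $A_t$ on all strings of size at most $\ell$.*

*Proof* Run COMMITTEE for $n=1,2,\dots$ up to the size of the sample, and return the first result other than "fail". Let $n_t$ be the size of $A_t$. Take the union of the samples $S_{n,\ell}$ for $n\le n_t$, and add the carrier of $A_t$. The carrier makes the sample large enough for the loop to reach $n_t$. Now apply Lemma 5. □

Here and below, a learner whose loop ends without a result may return anything.

Theorem 2 applies, for example, to nondeterministic finite automata, context-free grammars and Boolean circuits. For timed automata we can remove the implicit bound on the delays.

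**Corollary 2** *With a good tape, the following hold for DTAs with any number of clocks.*

1. *There is a learner that receives $h$ in unary and is locked, by a sample of size polynomial in $h$ and the size of the target, on a committee of DTAs that is correct on all timed strings with at most $h$ events.*
2. *For acyclic targets there is a learner that is locked, by a sample of size polynomial in the size of the target, on a committee of acyclic DTAs that accepts exactly the target language.*

*Proof* (1) At stage $n$, let $\ell_n$ be a polynomial bound on the size of strings with at most $h$ events and delays at most $2^n$. Run COMMITTEE with $n$ and $\ell_n$, for $n$ up to the size of the sample. Return the first committee that is consistent with all examples of at most $h$ events.

Let $n_t$ be the size of the target. Include its carrier and the samples $S_{n,\ell_n}$ for $n\le n_t$. This fixes the results of these stages. By Lemmas 1 and 5, the committee of stage $n_t$ is correct on all strings with at most $h$ events.

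For each earlier committee that errs on such a string, include one of these errors. By Lemma 1 we can choose it with delays at most $2^{n_t}$. On every superset, the learner returns the first correct committee.

(2) Use the class of acyclic DTAs, take $h=n$ at stage $n$, and test consistency on the whole sample. The target and all members of committees up to stage $n_t$ reject every string with more than $n_t$ events. The same argument applies. □

The languages of Section 3 can thus be identified exactly. What is hard is to express them by guards on the given skeleton.

## 5 Identifying a smallest model

An *equivalence test* for $\mathcal C$ is a polynomial-time algorithm that takes two models and either reports correctly that their languages are equal or returns a string on which they disagree.

Such a test seems of little use to a passive learner, because the string it returns is usually absent from the sample. A committee supplies the missing label.

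### 5.1 The DUEL algorithm

Let $p(n)\ge1$ be a nondecreasing polynomial that bounds the size of the strings returned by the test on $\mathcal C_n$. Given a committee $H$, a *duel* between two distinct models is decided as follows. Run the test on them, taken in shortlex order. If they are equivalent, the earlier model wins. Otherwise the winner is the model that agrees with $H$ on the returned string.

**Algorithm 2** Identifying a smallest model: DUEL

```
Require: a sample S
Ensure:  returns a smallest model of the target language
         if S contains its characteristic set
  for n = 1 to the size of S do
     Set H := COMMITTEE(S, n, p(n))
     if H is not "fail" then
        Set W := the models of size at most n that S offers
        if some A in W wins its duels with all other models in W
           and A is consistent with S then return A
     end if
  end for
```

### 5.2 Properties of DUEL

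**Theorem 3** *Let $\mathcal C$ be any class with an equivalence test. With a good tape, DUEL efficiently identifies $\mathcal C$, and the model on which it is locked is a smallest model of the target language. Under the hypothesis of Proposition 2, no tape is needed.*

*Proof* DUEL runs in polynomial time. Let $A_t$ be the shortlex-first model of the target language, and let $n_t$ be its size. The characteristic set has three parts.

The first part is the carrier of $A_t$.

The second part consists of the samples $S_{n,p(n)}$ of Lemma 5, for all $n\le n_t$. These fix the value of $H$ at each stage up to $n_t$. At a stage that does not fail, they thereby fix the outcome of every duel in $\mathcal C_n$.

The third part deals with the stages $n<n_t$ that do not fail. Say that a model covers itself and the models it defeats. By Lemma 2, a set $D_n$ of at most $n+1$ models covers $\mathcal C_n$. Every $B\in D_n$ is smaller than $A_t$ and hence inequivalent to it. Include the carrier of $B$ and the string that the test returns for $B$ and $A_t$.

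All three parts have size polynomial in $n_t$. Consider any sample for the target language that contains them.

At a stage $n<n_t$ that does not fail, every model outside $D_n$ loses to an offered member of $D_n$. Every member of $D_n$ is inconsistent with the sample. So no stage before $n_t$ returns a model.

Stage $n_t$ does not fail, and its committee agrees with $A_t$ on all strings of size at most $p(n_t)$. Hence $A_t$ defeats every inequivalent model in $\mathcal C_{n_t}$. It defeats every other equivalent model because it comes first. It is offered and consistent with the sample, so it is returned. □

**Corollary 3** *With a good tape, the following are efficiently identifiable, each with a result of smallest size:*

1. *the guards of a given real-time skeleton;*
2. *unambiguous real-time automata, that is, nondeterministic ones with at most one accepting computation per string;*
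3. *unambiguous finite automata over two or more symbols.*

*Proof* Cutting the time axis at the guard endpoints of two real-time automata turns them into finite automata over a common alphabet of polynomial size. Unambiguity can be checked in the product of an automaton with itself. Two unambiguous automata are equivalent exactly when they have the same number of accepting computations on every word. The linear-algebra algorithm for automata with weights decides this in polynomial time and returns a distinguishing word (Tzeng 1992; see also Stearns and Hunt 1985). This gives (2) and (3).

For (1), run COMMITTEE over all DRTAs, and restrict $W$ in Algorithm 2 to completions of the given skeleton. In the proof of Theorem 3, choose $A_t$ and the sets $D_n$ among these completions. □

Part (1) and Theorem 1 separate real-time skeletons from skeletons with one more clock, unless the polynomial hierarchy collapses. Part (3) holds although finding a smallest unambiguous automaton is NP-hard even when a DFA for the language is given (Jiang and Ravikumar 1993).

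## 6 Queries cannot replace the sample

Characteristic sets are often obtained by recording the run of a polynomial-time query learner (Goldman and Mathias 1996). Under a cryptographic assumption, Corollary 2 cannot be obtained in this way.

We assume a family of functions $f_\kappa:\{0,1\}^\lambda\to\{0,1\}$ in NC¹ that no polynomial-size oracle circuit distinguishes from a random function with non-negligible advantage. Such a family exists under the decisional Diffie–Hellman assumption (Naor and Reingold 2004).

**Proposition 3** *Under this assumption, no polynomial-time algorithm with membership queries and random examples learns acyclic two-clock DTAs with expected error at most $1/3$ under every distribution. This holds for any hypotheses that can be evaluated in polynomial time.*

*Proof* By Barrington's theorem (1989), after padding with idle layers, $f_\kappa(w)$ is computed by a layered program of width five that reads $r$ consecutive copies of $w$. Here $r$ is polynomial in $\lambda$. We use the states of the program as states of a DTA. The clocks check that the copies are equal.

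Use base-three numbers with a digit for each pair $(j,i)$, where $1\le j<r$ and $1\le i\le\lambda$. When position $i$ of copy $j$ carries bit $b$, we require a delay with digit $b$ at $(j,i)$ and digit $1-b$ at $(j-1,i)$. Digits that do not exist are omitted, and all others are zero. A clock that is reset at every event enforces these delays.

If the copies are $w^1,\dots,w^r$, then digit $(j,i)$ of the total duration is $w^j_i+1-w^{j+1}_i$. All digits equal 1 exactly when all copies are equal. A second clock is never reset, and it checks this duration on a final event of delay zero that leaves the accepting states of the program.

The resulting language is $\{\tau(w)\mid f_\kappa(w)=1\}$. The map $\tau$ is independent of $\kappa$, and it is computable and invertible in polynomial time. With an oracle for $f_\kappa$ we can therefore answer membership queries and label the examples $\tau(w)$ for uniform $w$.

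Run the supposed algorithm within its time bound, and test its hypothesis on a fresh $\tau(w)$. The prediction is correct with probability at least $2/3$ if the oracle is $f_\kappa$. It is correct with probability at most $1/2+o(1)$ if the oracle is a random function. This contradicts the assumption. □

## 7 Related work

The closest work on timed models is that of Verwer et al. (2011, 2012). It proves efficient identifiability for one clock and rules it out for two clocks through the failure of polynomial distinguishability. De la Higuera (1997) uses long distinguishing strings in the same way for grammars and nondeterministic automata.

Positive results have mostly been proved class by class. Recent examples concern register automata (Balachander et al. 2024) and symbolic automata (Loulergue and Habermehl 2026). The latter work also asks that characteristic sets be computable in polynomial time, which Definition 2 does not. Query learners are known for one clock (Doveri et al. 2026) and for several clocks (Waga 2023; Teng et al. 2024). Their bounds are not polynomial in the binary size of the automaton.

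The closest general result is that of Goldman and Mathias (1996), who turn deterministic query learners into teachers and learners that withstand added examples. We use their device of taking the first counterexample in the sample. Their learner is efficient when the query learner is, which Proposition 3 excludes in our setting.

Sampled majority votes are due to Bshouty et al. (1996). The replacement of an NP oracle by witnesses from a pool that an adversary can enlarge follows the proof of $\mathrm P^{\mathrm{NP}}\subseteq\mathrm S_2^p$ (Russell and Sundaram 1998). That helpful examples can encode models is a known concern (Parekh and Honavar 2000). Theorems 2 and 3 show that these ingredients yield exact, stable selection in polynomial time under arbitrary correct additions to the sample.

Lemma 2 is the classical domination bound for tournaments, used in complexity theory by Ko (1983). The collapse argument in Theorem 1 is related to the upper bound of Cai (2007) for symmetric alternation. Subset sum was encoded with two clocks by Laroussinie et al. (2004). Proposition 3 follows the pattern of the hardness results of Angluin and Kharitonov (1995).

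## 8 Discussion

It is no accident that the NP-completeness of guard identification leaves efficient convergence intact for DRTAs. With a fixed random tape, the same happens for every class with an equivalence test. Hardness at the second level of the polynomial hierarchy can survive in the limit, and two clocks suffice to produce it.

Our positive results also bear on how convergence theorems should be read. The requirement that a learner withstand added examples does not stop the sample from doing the learner's search. Carriers are unlikely to occur in observed data, and we do not claim that our characteristic sets can be computed efficiently. Corollary 2 and Proposition 3 together exhibit a class of timed languages that committees identify from polynomial time and data, but that is cryptographically hard to learn by experiment. The practical value of an algorithm such as RTI therefore rests on the form of its characteristic sets as well as on their size.

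Two questions remain open. The first is whether the tape can be removed without a complexity hypothesis. The second is whether acyclic two-clock DTAs are efficiently identifiable when the learner may return any single DTA. Theorem 1 binds the learner to the given skeleton, while Corollary 2 allows a committee.
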